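# Automatic Domain Adaptation from Large Pools: A Sharp Helly-Type Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Without target labels, cross-validation cannot choose among domain adaptation methods that rest on different assumptions. Hataya, Matsui and Imaizumi (2024) constructed a Transformer that chooses between two methods and asked about larger pools. We answer this question for arbitrary pools. Suppose that any $h$ out of $K$ shift assumptions can be handled by a single algorithm. We prove that all $K$ can then be handled by a single algorithm with $O(\log K/\log h)$ times as much data. Apart from a parametric term, the risk grows by a factor of at most $h/(h-1)+\varepsilon$. Both the factor and the order of the data overhead are optimal. The same overhead suffices in every i.i.d. estimation problem with a metric loss. There, for $K=h^\beta$ with non-integer $\beta$ and large $h$, the worst-case multiple of the data needed to lose only a bounded factor is exactly $2\lfloor\beta\rfloor+1$. Finally, a Transformer whose depth does not depend on $K$ extends pairwise selection to the whole pool in context.

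## 1 Introduction

Unsupervised domain adaptation (UDA) learns a predictor for a target domain from labeled source data and unlabeled target data. This requires an assumption linking the two domains (Ben-David et al., 2010). Instance-based methods assume covariate shift (Sugiyama et al., 2007), and feature-based methods assume an invariant representation (Ganin et al., 2016). Each choice of features, weights and regularity gives a different assumption, so the pool of candidates is large.

Choosing from this pool is difficult because the target risk is not observed. Importance-weighted validation (Sugiyama et al., 2007; You et al., 2019) presupposes covariate shift, which is itself one of the candidates. Selection across algorithms has been studied empirically (Xiong et al., 2026). Limits of adaptation are known for particular transfer models (Hanneke et al., 2023; Chakraborty and Maity, 2026).

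In-context learning offers a way to automate the choice. Transformers can select algorithms using labeled validation data (Bai et al., 2023) and can adapt to the difficulty of a supervised task (Ma et al., 2025). For UDA, Hataya et al. (2024) gave a Transformer that switches between an instance-based and a feature-based method by checking support overlap. They left selection from a larger pool open.

In this paper, we show that the difficulty of a large pool is determined by its small sub-pools. Two natural arguments fail to give the right statement. A knockout tournament can discard the true assumption in favor of a rival that predicts equally well, and later rounds then carry no guarantee. A union bound over all sub-pools of size $h$ costs $h\log K$ times as much data, whereas the correct cost decreases with $h$.

The contributions are the following.

1. We prove a label-free oracle inequality that holds for every pair of source and target distributions (Theorem 1). It merges algorithms for sub-pools of size $h$, with risk factor $h/(h-1)+\varepsilon$ and data overhead $O(\log K/\log h)$. Both are optimal (Theorem 2).
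2. We extend the result to all metric losses and determine the exact overhead for polynomially large pools (Theorem 3).
3. We show that 15 Transformer layers extend pairwise selection to a pool of any size (Theorem 4).

The closest earlier ideas are pairwise comparison methods: selection by tests (Birgé, 2006), selection by auxiliary estimators indexed by pairs (Goldenshluger and Lepski, 2011), and the theory of linear functionals over several convex sets (Cai and Low, 2005; Juditsky and Nemirovski, 2020). Combined with the median trick (Hsu and Sabato, 2016), such comparisons give the case $h=2$ with a large constant. This is the rule that our Transformer implements. To our knowledge, the exact risk factor, the overhead $\log K/\log h$ and the exact threshold are new.

Our proof borrows iterative reweighting from low-dimensional linear programming (Clarkson, 1995; Assadi et al., 2019). It also uses the sampling argument behind dimension-free Helly theorems (Adiprasito et al., 2020) and the stability of bagging (Soloff et al., 2024). We apply bagging to assumptions rather than to data points.

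## 2 Preliminary

### 2.1 Unsupervised Domain Adaptation

**Setup.** A *task* $\theta=(P_S,P_T)$ is a pair of distributions on $\mathcal X\times[0,1]$. Write $\eta(x)=\mathbb E_{P_T}[y\mid x]$, and let $\|\cdot\|_\theta$ be the $L^2$ norm under the target marginal $P_T^X$.

An *$(n,n')$-algorithm* $A$ receives a dataset $\mathcal D$ of $n$ labeled source examples and $n'$ unlabeled target points, all independent. It may be randomized. For an independent query $x_*\sim P_T^X$, it returns $A(\mathcal D;x_*)\in[0,1]$. Its excess target risk is
$$
R(A,\theta)=\mathbb E\big(A(\mathcal D;x_*)-\eta(x_*)\big)^2 .
$$

**Pools.** A *framework* is any set of tasks. One example is covariate shift with a bounded density ratio. Another is the set of tasks in which $(\phi(x),y)$ has the same law in both domains, for a given feature map $\phi$. A *pool* is a list of frameworks $\Theta_1,\dots,\Theta_K$, which may overlap.

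A profile $(r_1,\dots,r_K)$ is *attainable on $J\subseteq[K]$ at $(n,n')$* if one $(n,n')$-algorithm satisfies $R(A,\theta)\le r_k$ for all $k\in J$ and $\theta\in\Theta_k$. The algorithm is not told $k$.

### 2.2 In-context Learning

**Transformer.** We use the architecture of Bai et al. (2023) and Hataya et al. (2024). The data and the query are encoded as tokens $z_1,\dots,z_N$, each containing a constant coordinate $1$ and some zero workspace. With $\sigma$ the ReLU function, a layer applies an attention block and then an MLP block:
$$
z_i\mapsto z_i+\frac1N\sum_{j=1}^N\sum_{l}\sigma\big(\langle \mathbf Q_lz_i,\mathbf K_lz_j\rangle\big)\mathbf V_lz_j,
\qquad
z_i\mapsto z_i+\mathbf W_2\,\sigma(\mathbf W_1z_i).
$$
Here $l$ ranges over the heads. The prediction is a designated coordinate of the query token.

## 3 Merging UDA Algorithms without Target Labels

### 3.1 Setup and Notation

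Fix $2\le h\le K$, and let $\mathcal J_h$ be the family of nonempty subsets of $[K]$ with at most $h$ elements. We are given an $(n,n')$-algorithm $A_J$ for each $J\in\mathcal J_h$. It is meant for tasks in $\bigcup_{k\in J}\Theta_k$ and may behave arbitrarily elsewhere. Our benchmark is
$$
r_h(\theta)=\min_{k\in[K]}\ \max_{J\in\mathcal J_h:\,k\in J}R(A_J,\theta). \tag{1}
$$

A *block* $\mathcal D_t$ is an independent dataset of size $(n,n')$, together with random seeds for all the $A_J$. We write $a_{J,t}=A_J(\mathcal D_t;\cdot)$. For a finite list $X$ of points, $\|g\|_X^2$ denotes the average of $g(x)^2$ over $X$.

### 3.2 A Label-free Oracle Inequality

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. For all $2\le h\le K$, all $n,n'\ge1$ and all algorithms $(A_J)_{J\in\mathcal J_h}$, there is an $(mn,mn')$-algorithm $A$ with*
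$$
m\le C\,\frac{\log K}{\log h}
$$
*such that every task $\theta$ satisfies*
$$
R(A,\theta)\le\Big(\frac{h}{h-1}+\varepsilon\Big)\,r_h(\theta)+\frac{C}{n'} .
$$
*The algorithm uses the $A_J$ as black boxes. For $h\ge h_0(\varepsilon)$, it runs them at most $CK\log K$ times in expectation.*

The theorem requires no overlap, smoothness or convexity, and its constant does not depend on $\mathcal X$. Choosing each $A_J$ to attain a given profile on $J$ yields a Helly-type statement.

**Corollary 1.** *If $(r_k)_k$ is attainable at $(n,n')$ on every sub-pool of size at most $h$, then $\big((\frac h{h-1}+\varepsilon)r_k+C/n'\big)_k$ is attainable on the whole pool at $(mn,mn')$.*

Conversely, a profile attainable on the pool is attainable on every sub-pool. For $h=2$, it follows that a finite pool admits uniformly consistent automatic adaptation if and only if every pair does. Each framework keeps its own risk level, up to a factor $2+\varepsilon$ and the parametric term. For $h=\lceil K^{0.01}\rceil$ and large $K$, the overhead is a constant and the risk factor is arbitrarily close to one.

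The theorem also covers classification. Suppose that the labels and the outputs of the $A_J$ are binary. The target error of $A_J$ is then $R(A_J,\theta)+v$, where $v=\mathbb E_{P_T}(y-\eta(x))^2$. Thresholding $A$ at $1/2$ gives error at most $4(R(A,\theta)+v)$. So the inequality holds for the target error with an extra factor of four.

#### Proof Outline

Fix a small $\delta\le1/16$ such that $1/\delta$ is an integer. We use $M$ blocks, where $\delta M$ is an integer. The full proof is in Appendix A.1.

**Step 1: Robust averaging.** For points $v_1,\dots,v_M$ of a Euclidean space, let $\mathrm{TM}(v_1,\dots,v_M)$ be the mean of the $(1-\delta)M$ points with the least empirical variance. This is least trimmed squares (Rousseeuw, 1984).

**Lemma 1.** *For every point $\psi$ and every $G\subseteq[M]$ of size $(1-\delta)M$,*
$$
\|\mathrm{TM}(v_1,\dots,v_M)-\psi\|^2\le\frac{1+8\delta}{|G|}\sum_{t\in G}\|v_t-\psi\|^2 .
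$$

**Step 2: Small sub-pools.** For bounded $h$, robust averaging over $O(\log K)$ blocks makes all sub-pools that contain the true framework accurate simultaneously. The next lemma combines their predictions without identifying that framework.

**Lemma 2.** *For any vectors $(b_J)_{J\in\mathcal J_h}$ in $[0,1]^X$, there is $f\in[0,1]^X$ such that*
$$
\|f-\psi\|_X^2\le\frac h{h-1}\max_{J\ni k}\|b_J-\psi\|_X^2
\qquad\text{for all }k\in[K],\ \psi\in[0,1]^X .
$$

**Step 3: One block serves almost all frameworks.** Let $(a_J)_{J\in\mathcal J_h}$ be points of a Euclidean space, and let $w$ be a positive probability vector on $[K]$. Draw $I_1,\dots,I_h$ independently from $w$, and define
$$
\mu=\text{law of }a_{\{I_1,\dots,I_h\}},\qquad \mu_k=\text{law of }a_{\{k,I_2,\dots,I_h\}} . \tag{2}
$$
A *trial* samples sub-pools independently to obtain $q_0=32\delta^{-5}$ draws from $\mu$ and $q=\lceil128\delta^{-4}\log h\rceil$ draws from each $\mu_k$. Let $\nu_k$ be the empirical law of the draws from $\mu_k$. A *candidate* is the average of a nonempty subset of the draws from $\mu$. A candidate $f$ *serves* $k$ if
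$$
\|f-\psi\|^2\le(1+8\delta)\int\|a-\psi\|^2\,d\nu_k(a)\qquad\text{for all }\psi. \tag{3}
$$
Maximizing over $\psi$ shows that (3) is equivalent to $\|f-\operatorname{mean}(\nu_k)\|^2\le8\delta\operatorname{Var}(\nu_k)$. It can therefore be checked without labels.

**Lemma 3.** *There is $h_0(\delta)$ such that the following holds for $h\ge h_0(\delta)$. With probability at least $1-\delta$, some candidate serves every $k$ outside a set of $w$-weight at most $h^{-1/2}$.*

**Step 4: Reweighting.** We multiply the weights of the unserved frameworks by $\sqrt h$ and move to the next block. The total weight at most doubles. After $O(\log K/\log h)$ rounds, every framework has therefore been served in all but a $\delta$ fraction of the rounds. Lemma 1 then combines the rounds.

### 3.3 Optimality

Both losses in Theorem 1 are necessary, even when each framework is a single task.

**Theorem 2.** *Let $2\le h\le K$.*

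*(a) There is a pool such that risk $r=(1-1/h)/K$ is attainable without data on every sub-pool of size at most $h$. On the whole pool, every algorithm has worst-case risk at least $\frac h{h-1}(1-\frac1K)\,r$, at all sample sizes.*

*(b) Let $K\ge4$, $\delta\in(0,1)$ and $n'\ge32\log(h/\delta)$. There is a pool such that risk $\delta$ is attainable with $n'$ target points on every sub-pool of size at most $h$. On the whole pool, every algorithm with at most*
$$
\frac{\log K}{32\log(h/\delta)}\,n'
$$
*target points has worst-case risk at least $1/400$, however many source examples it has. The same statement holds with the roles of the two sample sizes exchanged.*

Taking $\delta$ small and $n'$ large in (b) shows that an overhead of order $\log K/\log h$ is needed even if any constant factor in the risk is allowed.

#### Proof Outline

In (a), the tasks generate identical data, and their regression functions form a regular simplex. In (b), an unknown feature transformation moves the label to one of $K$ coordinates, which is visible only through a small bias. Finding it among $h$ coordinates takes a sample proportional to $\log h$, whereas Fano's inequality requires $\log K$ for the whole pool. See Appendix A.2.

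### 3.4 General Losses and the Exact Overhead

The principle extends beyond domain adaptation. Let each $A_J$ be an estimator that maps $n$ i.i.d. observations to a separable metric space with metric $d$. For a law $P$ and a point $\psi$, put
$$
r_h(P,\psi)=\min_k\max_{J\in\mathcal J_h:\,k\in J}\mathbb E_P\,d(A_J,\psi).
$$

**Theorem 3.** *Let $2\le h\le K$, and let $b\ge1$ be an integer.*

*(a) For an absolute constant $C$, there is an estimator $A$ that uses at most $Cn\log K/\log h$ observations and satisfies $\mathbb E_P\,d(A,\psi)\le C\,r_h(P,\psi)$ for all $P$ and $\psi$.*

*(b) If $K\le((h-1)/80)^{b+1}$, then $(2b+1)n$ observations suffice, with the factor $84(2b+1)$ in place of $C$.*

*(c) If $\delta\in(0,1)$ and $K\ge10(h/\delta)^b$, there are $K$ laws, each with a parameter in $\{0,1\}$, with the following property. On any $h$ of them, one observation gives expected absolute error at most $\delta$. On all $K$, every estimator with $2b$ observations has worst-case expected absolute error at least $1/(8\sqrt b)$.*

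Take $K=\lceil h^\beta\rceil$ for a fixed non-integer $\beta>1$, and let $h\to\infty$. By (b), $2\lfloor\beta\rfloor+1$ times as much data always suffices to lose only a bounded factor. By (c), with $2\lfloor\beta\rfloor$ times as much data the loss can be a power of $h$.

#### Proof Outline

We repeat the reweighting argument with the following replacement for Lemma 3. A framework is unserved in at most $b$ rounds, so $2b+1$ rounds contain a good majority. See Appendix A.3.

**Lemma 4.** *Let $h\ge17$, let $(a_J)$ be points of a metric space, and define $\mu_k$ by (2). There are a point $f$ among the $a_J$ and a set $E$ with $w(E)\le20/(h-1)$ such that*
$$
d(f,\psi)\le28\int d(a,\psi)\,d\mu_k(a)\qquad\text{for all }k\notin E\text{ and all }\psi .
$$

## 4 In-context Selection from a Large Pool

We now show that a Transformer can extend pairwise routines to the whole pool. Let $M$ be the smallest odd integer with $M\ge2\log_2K+4$. The context consists of $M$ blocks and $Mn'$ further target points. These further points and the query form the evaluation list $X$, and their tokens are marked by a binary flag.

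As in the selection theorem of Hataya et al. (2024), the candidates' predictions are already written in the tokens. Thus an evaluation token at $x$ contains $a_{J,t}(x)$ for all $J\in\mathcal J_2$ and $t\le M$. In the other tokens, these coordinates may take any values in $[0,1]$.

**Theorem 4.** *There is a 15-layer Transformer $\mathrm{TF}$, not depending on the algorithms $A_J$, such that every task satisfies*
$$
R(\mathrm{TF},\theta)\le C\,r_2(\theta)+C/n'
$$
*for an absolute constant $C$. Its width and number of heads are polynomial in $K$, and its weights are bounded by a polynomial in $K$ and the context length.*

The output is a convex combination of predictions of the single-framework algorithms $A_{\{k\}}$. The pairwise routines only decide which of these to trust. By Theorem 2(b), the factor $\log K$ in the context length is necessary for any architecture.

#### Proof Outline

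Call a coordinate *global* if it has the same value in all tokens.

**Step 1: Measuring disagreement.** Two attention heads compute the squared distance between two predictors on $X$ as a global coordinate.

**Step 2: Selection.** Medians, maxima and choices are all obtained from one operation.

**Lemma 5.** *Let $s_1,\dots,s_p$ be global coordinates, let $v_1,\dots,v_p$ be coordinates with values in $[0,1]$, and let $\tau>0$. Three MLP blocks followed by an attention block compute $\sum_i\omega_iv_i$, where $\omega$ is a global probability vector supported on $\{i:s_i<\min_js_j+\tau\}$.*

Appendix A.4 applies this lemma four times.

## 5 Conclusion and Discussion

Automatic adaptation over an arbitrary finite pool reduces to adaptation over its small sub-pools. Passing from $h$ frameworks to $K$ costs a factor $h/(h-1)$ in risk and order $\log K/\log h$ in data, and neither cost can be lowered. In particular, two-way selection rules are enough to build a selector for the whole pool, and a Transformer of constant depth can do the assembly.

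**Limitations.** The results do not say which particular pairs of assumptions are compatible. Corollary 1 needs guarantees for each task, rather than on average over a pretraining distribution. Theorem 4 concerns expressive power and counts only the merging layers. Whether pretraining finds such a Transformer remains open.

## A Proofs

Ties are broken in a fixed order. The variance of a random vector is its mean squared distance from its mean.

### A.1 The Oracle Inequality

We first record three elementary estimates.

**Empirical norms.** Let $X$ consist of i.i.d. target points, let $|g|\le1$, and let $0<\delta\le1$. Let $\Delta$ be either of
$$
\|g\|_X^2-(1+\delta)\|g\|_\theta^2,\qquad(1-\delta)\|g\|_\theta^2-\|g\|_X^2 .
$$
For $u\in[0,1]$ we have $e^{\pm\delta u}\le1+(\pm\delta+\delta^2)u$. Hence $\mathbb Ee^{\delta|X|\Delta}\le1$. By Jensen's inequality, any $p$ such variables satisfy
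$$
\mathbb E\max(0,\Delta_1,\dots,\Delta_p)\le\frac{\log(p+1)}{\delta|X|}. \tag{4}
$$

**Trimmed losses.** For each $u\le p$, let $\ell_{u,1},\dots,\ell_{u,M}\ge0$ be i.i.d. with mean at most $r$. Let $\bar\ell_u$ be the average of the smallest $(1-\delta)M$ of them. For a suitable constant $C_\delta$,
$$
M\ge C_\delta\log(2p)\quad\Longrightarrow\quad\mathbb E\max_u\bar\ell_u\le(1+2\delta)r. \tag{5}
$$
To see this, assume $r=1$ and put $\kappa=2e/\delta$. For $z\ge1$, the probability that at least $\delta M$ of the values exceed $\kappa z$ is at most
$$
\binom M{\delta M}(\kappa z)^{-\delta M}\le(2z)^{-\delta M}.
$$
This also bounds $\Pr(\bar\ell_u>\kappa z)$. If fewer than $\delta M$ values exceed $\kappa$, then $\bar\ell_u\le M^{-1}\sum_t\min(\ell_{u,t},\kappa)$. Hoeffding's inequality and a union bound therefore give
$$
\mathbb E\max_u\bar\ell_u\le1+\delta+p\kappa\Big(2^{-\delta M}+e^{-2M\delta^2/\kappa^2}+\int_1^\infty(2z)^{-\delta M}dz\Big),
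$$
which proves (5).

**Stability under insertion.** Write $\mu g=\int g\,d\mu$. For the laws in (2) and any function $g$ with values in a Euclidean space,
$$
\sum_kw_k\|\mu_kg-\mu g\|^2\le\frac{\operatorname{Var}_\mu(g)}h. \tag{6}
$$
Indeed, let $Z=g(a_{\{I_1,\dots,I_h\}})-\mu g$ and $Z_i=\mathbb E[Z\mid I_i]$. The $Z_i$ are orthogonal, and $\mathbb E\langle Z,Z_i\rangle=\mathbb E\|Z_i\|^2$. Expanding $\mathbb E\|Z-\sum_iZ_i\|^2\ge0$ gives $h\,\mathbb E\|Z_1\|^2\le\mathbb E\|Z\|^2$, which is (6).

*Proof of Lemma 1.* Let $F$ be the selected set. Write $\bar v_F,\bar v_G$ for the means of $F$ and $G$, and $s_F^2\le s_G^2$ for their variances.

By the decomposition of variance between two groups, deleting a fraction $\alpha$ of a set with variance $s^2$ moves its mean by at most $s\sqrt{\alpha/(1-\alpha)}$. When passing from $F$ or $G$ to $F\cap G$, we have $\alpha/(1-\alpha)\le\delta/(1-2\delta)\le2\delta$. Hence $\|\bar v_F-\bar v_G\|\le\sqrt{8\delta}\,s_G$. By Cauchy–Schwarz,
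$$
\|\bar v_F-\psi\|^2\le\big(\|\bar v_G-\psi\|+\sqrt{8\delta}\,s_G\big)^2\le(1+8\delta)\big(\|\bar v_G-\psi\|^2+s_G^2\big).
$$
The last bracket is the average of $\|v_t-\psi\|^2$ over $G$. ∎

*Proof of Lemma 2.* Put $U(k,\psi)=\max_{J\ni k}\|b_J-\psi\|_X^2$. Let $f$ be the unique minimizer over $[0,1]^X$ of the strictly convex function
$$
\Phi(f)=\max_{k\in[K],\ \psi\in[0,1]^X}\Big\{\|f-\psi\|_X^2-\frac h{h-1}U(k,\psi)\Big\}.
$$
By the minimax theorem,
$$
\min\Phi=\max_\Pi\Big\{\operatorname{Var}_\Pi(\psi)-\frac h{h-1}\mathbb E_\Pi U\Big\},
$$
where $\Pi$ ranges over the laws of $(k,\psi)$. Draw $(k_i,\psi_i)_{i\le h}$ independently from $\Pi$. Let $\bar\psi$ be the average of the $\psi_i$, and let $J=\{k_1,\dots,k_h\}$. Then
$$
\frac{h-1}h\operatorname{Var}_\Pi(\psi)=\mathbb E\,\frac1h\sum_i\|\psi_i-\bar\psi\|_X^2\le\mathbb E\,\frac1h\sum_i\|\psi_i-b_J\|_X^2\le\mathbb E_\Pi U .
$$
Thus $\Phi(f)\le0$. ∎

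*Proof of Lemma 3.* The law $\mu$ has finite support. Let $B$ be a closed ball of smallest radius $\rho$ with $\mu(B)\ge1-\delta$. Let $c$ be the mean of $\mu$ conditioned on $B$, and let $O=\{a:\|a-c\|\ge\rho\}$. Then $\mu(O)>\delta$. This is clear if $\rho=0$, and otherwise follows from the minimality of $\rho$.

Consider the three functions
$$
g_1=\mathbf 1_B,\qquad g_2=\mathbf 1_O,\qquad g_3(a)=\mathbf 1_B(a)\,\frac{a-c}{2\rho},
$$
with $g_3=0$ if $\rho=0$. Each has norm at most one, and $\mu g_3=0$. Call $k$ *typical* if $\|\nu_kg_i-\mu g_i\|\le\delta^2/2$ for $i=1,2,3$.

By (6), the indices with $\|\mu_kg_i-\mu g_i\|>\delta^2/4$ for some $i$ have weight at most $48/(\delta^4h)$. The variable $\|\nu_kg_i-\mu_kg_i\|$ has mean at most $q^{-1/2}\le\delta^2/8$. By the bounded differences inequality, it exceeds $\delta^2/4$ with probability at most $e^{-q\delta^4/128}\le1/h$. So the expected weight of the atypical indices is at most $(48\delta^{-4}+3)/h$. For $h\ge h_0(\delta)$, this weight is at most $h^{-1/2}$ with probability at least $1-\delta/2$.

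Let $f$ be the average of those draws from $\mu$ that fall in $B$. By Chebyshev's inequality, there are at least $q_0/2$ of them with probability at least $1-\delta/4$. Given this, $\mathbb E\|f-c\|^2\le8\rho^2/q_0$. Hence, with probability at least $1-\delta/2$, $f$ is a candidate with $\|f-c\|\le\delta^2\rho$.

It remains to show that such an $f$ serves every typical $k$. Fix $\psi$, and put $D=\|c-\psi\|$ and $L=\int\|a-\psi\|^2d\nu_k$. Typicality gives
$$
\nu_k(B)\ge1-2\delta,\qquad\nu_k(O)\ge\delta/2,\qquad\Big\|\int_B(a-c)\,d\nu_k\Big\|\le\delta^2\rho .
$$
Restricting the integral that defines $L$ to $B$ and expanding around $c$ yields
$$
L\ge(1-2\delta)D^2-2\delta^2\rho D. \tag{7}
$$
If $D\ge\rho/2$, then (7) gives $L\ge\rho^2/8$. If $D<\rho/2$, then $L\ge\nu_k(O)\rho^2/4\ge\delta\rho^2/8$. In both cases $\rho^2\le8L/\delta$.

Since $2\delta^2\rho D\le\delta D^2+\delta^3\rho^2$, (7) now gives $(1-3\delta)D^2\le(1+8\delta^2)L$. Therefore
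$$
\|f-\psi\|^2\le(1+\delta)D^2+(1+\delta^{-1})\delta^4\rho^2\le(1+\delta)\Big(\frac{1+8\delta^2}{1-3\delta}+8\delta^2\Big)L\le(1+8\delta)L,
$$
where the last step uses $\delta\le1/16$. ∎

*Proof of Theorem 1.* Choose $\delta$ small in terms of $\varepsilon$, and enlarge $h_0=h_0(\delta)$ so that $h_0\ge2^{4/\delta}$. Fix a task. Let $k$ attain the minimum in (1), and write $r=r_h(\theta)$. The algorithms below use neither $k$ nor $r$.

**Case 1: $h<h_0$.** Take $M$ of order $\log K$, large enough for (5) with $p=K^{h_0}$. Form $X$ from $Mn'$ fresh target points and the query, with the query placed at a uniformly random position. Compute $b_J=\mathrm{TM}(a_{J,1},\dots,a_{J,M})$ in the norm $\|\cdot\|_X$. Take $f$ from Lemma 2 and return its entry at the query.

The position of the query is independent of the list $X$, so the risk equals $\mathbb E\|f-\eta\|_X^2$. For $J\ni k$, let $\ell_{J,t}=\|a_{J,t}-\eta\|_\theta^2$, and put
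$$
\Xi=\max_{J\ni k,\ t\le M}\big(\|a_{J,t}-\eta\|_X^2-(1+\delta)\ell_{J,t}\big)_+ .
$$
By (4), applied conditionally on the blocks, $\mathbb E\,\Xi\le\log(K^hM+1)/(\delta Mn')\le C/n'$. Lemmas 1 and 2 give
$$
\|f-\eta\|_X^2\le\frac h{h-1}(1+8\delta)\Big((1+\delta)\max_{J\ni k}\bar\ell_J+\Xi\Big).
$$
Taking expectations and using (5) proves the risk bound. We may take $m=2M$, which is at most $C\log K/\log h$ because $h<h_0$.

**Case 2: $h\ge h_0$.** Let $M$ be the least multiple of $1/\delta$ with $M\ge4\log K/(\delta\log h)$. Give every index the initial weight one. In round $t=1,\dots,M$, proceed as follows.

1. Let $w$ be the normalized weights. Take a fresh block $\mathcal D_t$ and a fresh list $X_t$ of $n'$ target points.
2. Run independent trials for the points $(a_{J,t})_J$ in the norm $\|\cdot\|_{X_t}$ until the event of Lemma 3 occurs. Let $f_t$ be the successful candidate, and let $E_t$ be the set of indices it does not serve.
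3. Multiply the weight of each index in $E_t$ by $\sqrt h$.

Each $f_t$ is an average of functions $a_{J,t}$, so it is defined on all of $\mathcal X$. Return the scalar $\mathrm{TM}(f_1(x_*),\dots,f_M(x_*))$. Again $m=2M$. The expected number of runs of the $A_J$ is at most $M(q_0+Kq)/(1-\delta)\le CK\log K$.

Since $w(E_t)\le h^{-1/2}$, the total weight at most doubles in each round. If $k\in E_t$ in exactly $u$ rounds, then $h^{u/2}\le K2^M$. Thus
$$
u\le\frac{2\log K+2M\log2}{\log h}\le\delta M. \tag{8}
$$

Next consider one trial in round $t$, without conditioning on its success. Define
$$
Y=(1+8\delta)\int\|a-\eta\|_{X_t}^2d\nu_k+\max_f\big((1-\delta)\|f-\eta\|_\theta^2-\|f-\eta\|_{X_t}^2\big)_+,
$$
where $f$ ranges over the fewer than $2^{q_0}$ candidates. Given the earlier rounds, the sampled sub-pools are independent of $(\mathcal D_t,X_t)$, and those defining $\nu_k$ contain $k$. Hence (4) gives
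$$
\mathbb EY\le(1+8\delta)r+\frac{q_0}{\delta n'} .
$$

Given the earlier rounds and $(\mathcal D_t,X_t)$, the accepted trial is a trial conditioned on an event of probability at least $1-\delta$. As $Y\ge0$, this conditioning increases its expectation by a factor of at most $1/(1-\delta)$. If $k\notin E_t$, then (3) with $\psi=\eta$ shows that the accepted trial satisfies $(1-\delta)\|f_t-\eta\|_\theta^2\le Y$. Consequently,
$$
\mathbb E\big[\mathbf 1\{k\notin E_t\}\,\|f_t-\eta\|_\theta^2\big]\le\frac{(1+8\delta)r+q_0/(\delta n')}{(1-\delta)^2}. \tag{9}
$$

By (8), we can apply Lemma 1 on the real line with a set $G$ of rounds in which $k\notin E_t$. The query is independent of all the rounds. So (9) gives
$$
R(A,\theta)\le\frac{1+8\delta}{(1-\delta)^3}\Big((1+8\delta)r+\frac{q_0}{\delta n'}\Big)\le(1+\varepsilon)r+\frac C{n'} . \qquad∎
$$

### A.2 Optimality

*Proof of Theorem 2.* **(a)** Let both marginals be uniform on $\mathcal X=[K]$. The source label is $\mathbf 1\{x=1\}$, and the target label in task $k$ is $\mathbf 1\{x=k\}$. For $k\in J$, the predictor $\mathbf 1_J/|J|$ has risk $(1-1/|J|)/K\le r$.

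The data have the same law in all $K$ tasks. The risk of any algorithm, averaged over $k$, is therefore at least the variance of $\mathbf 1\{x=k\}$ for uniform $k$. This variance is $(1-1/K)/K=\frac h{h-1}(1-\frac1K)r$.

**(b)** Let $\mathcal X=\{-1,1\}^K$ and $\alpha^2=8\log(h/\delta)/n'\le1/4$. Let $Q_k$ have density $1+\alpha x_k$ with respect to the uniform law $Q_0$. In the source, $x\sim Q_1$ and $y=(1+x_1)/2$. Task $k$ swaps coordinates $1$ and $k$, so in its target $x\sim Q_k$ and $y=(1+x_k)/2$.

Let $A_J$ predict from the coordinate in $J$ with the largest target sample mean. For $k\in J$, Hoeffding's inequality shows that it selects a wrong coordinate with probability at most $he^{-n'\alpha^2/8}=\delta$. Its risk is thus at most $\delta$.

Now let an algorithm with $N'$ target points produce a predictor $f$. Put $c_j=\mathbb E_{Q_0}[(2f(x)-1)x_j]$ and $\hat k=\arg\max_jc_j$. Since $\sum_jc_j^2\le1$, the event $\hat k\ne k$ implies $c_k\le1/\sqrt2$. On that event,
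$$
\|f-\eta\|_\theta^2\ge\frac{1-\alpha}4(1-c_k)^2\ge\frac1{100}.
$$
The source data carry no information about $k$, and $\mathrm{KL}(Q_k\|Q_0)\le\alpha^2$. For uniform $k$, Fano's inequality gives
$$
\Pr(\hat k\ne k)\ge1-\frac{N'\alpha^2+\log2}{\log K}\ge\frac14,
$$
because $N'\alpha^2\le(\log K)/4$ and $K\ge4$. The average risk is at least $1/400$.

For the statement about source examples, define $\alpha$ with $n$ in place of $n'$ and let both marginals be $Q_0$. Keep the target labels, and let the source labels be binary with $P_S(y=1\mid x)=(1+\alpha x_k)/2$. In the source, $(2y-1)x$ has law $Q_k$ and is independent of $y$. The target sample carries no information about $k$, so the same argument applies. ∎

### A.3 General Losses

For odd $M$, the *metric median* of $v_1,\dots,v_M$ is the point among them whose median distance to all $M$ points is smallest. Let $U$ be the median of the numbers $d(v_t,\psi)$. A point $v_t$ within $U$ of $\psi$ has median distance at most $2U$, and any two majorities intersect. Hence
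$$
d(\text{metric median},\psi)\le3U. \tag{10}
$$

We also need a bound on medians of losses. For each $j\le K$, let $\ell_{j,1},\dots,\ell_{j,M}\ge0$ be i.i.d. with mean at most $r$, where $M\ge2\log_2K+4$ is odd. For $z\ge2$, Markov's inequality and a union bound give
$$
\Pr\big(\max_j\operatorname{med}_t\ell_{j,t}>4zr\big)\le K2^M(4z)^{-M/2}\le z^{-2}.
$$
Integrating, we obtain
$$
\mathbb E\max_j\operatorname{med}_t\ell_{j,t}\le10r. \tag{11}
$$

*Proof of Lemma 4.* Choose $c_k$ in the support of $\mu_k$ to minimize $\rho_k=\int d(a,c_k)\,d\mu_k$. The closed ball $B_k$ of radius $4\rho_k$ around $c_k$ satisfies $\mu_k(B_k)\ge3/4$. Let $\rho$ be the smallest number such that $H=\{k:\rho_k\le\rho\}$ has weight at least $16/(h-1)$.

Let $\mu_{jk}$ be the law of $a_{\{j,k,I_3,\dots,I_h\}}$. For fixed $j$, apply (6) with $h-1$ draws to the points $a_{J\cup\{j\}}$. An indicator has variance at most $1/4$, so the indices $k$ with $\mu_{jk}(B_j)\le1/2$ have weight at most $4/(h-1)$.

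If $B_j$ and $B_k$ are disjoint, one of them has $\mu_{jk}$-mass at most $1/2$. Such pairs in $H\times H$ therefore have weight at most $8w(H)/(h-1)\le w(H)^2/2$. Hence, for some $j\in H$, the indices $k\in H$ with $B_k\cap B_j\ne\emptyset$ have weight at least $8/(h-1)$. Set $f=c_j$, and let $B^*$ be the closed ball of radius $12\rho$ around $f$. All these indices satisfy $B_k\subseteq B^*$, and so $\mu_k(B^*)\ge3/4$.

By (6), the set $E'=\{k:|\mu_k(B^*)-\mu(B^*)|\ge1/4\}$ has weight at most $4/h$. It cannot contain all the indices just found, so $\mu(B^*)>1/2$. Consequently $\mu_k(B^*)>1/4$ for every $k\notin E'$.

Put $E=E'\cup\{k:\rho_k<\rho\}$, so that $w(E)\le20/(h-1)$. Let $k\notin E$ and $L=\int d(a,\psi)\,d\mu_k$. The triangle inequality gives $\rho\le\rho_k\le2L$. Since $\mu_k(B^*)>1/4$, some point of $B^*$ is within $4L$ of $\psi$. Thus $d(f,\psi)\le12\rho+4L\le28L$. ∎

*Proof of Theorem 3.* Let $k$ attain the minimum in $r=r_h(P,\psi)$, and put $\lambda=(h-1)/20$. When $\lambda\ge1$, we run $M$ rounds on independent blocks of $n$ observations, with $M$ odd and all initial weights equal to one. In round $t$, take $(f_t,E_t)$ from Lemma 4 and multiply the weights in $E_t$ by $\lambda$. Return the metric median of the $f_t$.

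The weights used in round $t$ depend only on earlier blocks, so
$$
\mathbb E\big[\mathbf 1\{k\notin E_t\}\,d(f_t,\psi)\big]\le28r. \tag{12}
$$
The total weight at most doubles in each round. The number $u$ of rounds with $k\in E_t$ therefore satisfies $\lambda^u\le K2^M$. Let $U$ be the median of the numbers $d(f_t,\psi)$.

**(a)** Suppose first that $\lambda\ge2^8$, which implies $\lambda\ge\sqrt h$. Take the least odd $M\ge8\log K/\log\lambda$. Then $u\le M/4$, so at least $M/4$ rounds have both $k\notin E_t$ and $d(f_t,\psi)\ge U$. By (12), $\mathbb EU\le112r$, and (10) completes this case.

Otherwise $h$ is bounded, and we use only pairs. Take the least $M$ allowed in (11). Let $b_{ij}$ be the metric median of the outputs of $A_{\{i,j\}}$ on $M$ blocks. Return $b_{jj}$ for the index $j$ that minimizes $s_j=\max_id(b_{jj},b_{ij})$.

Put $V=\max_i\operatorname{med}_td(a_{\{i,k\},t},\psi)$. By (10), every $b_{ik}$ is within $3V$ of $\psi$. Thus the selected $j$ has $s_j\le s_k\le6V$, and
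$$
d(b_{jj},\psi)\le d(b_{jj},b_{kj})+d(b_{kj},\psi)\le9V .
$$
By (11), the risk is at most $90r$.

**(b)** The hypothesis implies $\lambda>4$. Take $M=2b+1$. If $u\ge b+1$, then $(\lambda/4)^{b+1}\le K/2$, contrary to the hypothesis. So $k\notin E_t$ in a majority of the rounds, and
$$
U\le\sum_t\mathbf 1\{k\notin E_t\}\,d(f_t,\psi).
$$
Now (10) and (12) give the factor $84(2b+1)$.

**(c)** Put $\pi=\delta/h$ and $K'=\lfloor K/2\rfloor$, so that $K'\pi^b\ge4$. Index the laws by $(s,i)\in\{0,1\}\times[K']$, repeating one if $K$ is odd. The parameter is $s$. An observation consists of a uniform bit $\xi$ and a set $B\subseteq[K']$. Each element enters $B$ independently with probability $\pi$, and $i$ is added to $B$ if $\xi=s$.

Let $A_J$ output $\xi$ if some $(\xi,i')\in J$ has $i'\in B$, and $1-\xi$ otherwise. Suppose $(s,i)\in J$. If $\xi=s$, the output is correct. If $\xi\ne s$, it is wrong with probability at most $h\pi=\delta$.

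Now draw $(s,i)$ uniformly and take $2b$ observations. With probability $\binom{2b}b4^{-b}\ge1/(2\sqrt b)$, exactly $b$ of the bits equal one. Condition on such bits, and consider the reference law in which no element is added to any set. Given $s$, the data have likelihood ratio $N_s/(K'\pi^b)$ against this law, where $N_s$ is the size of the intersection of the $b$ sets with bit $s$.

Under the reference law, $N_s\sim\mathrm{Bin}(K',\pi^b)$, so the ratio has variance at most $1/4$. The laws given $s=0$ and $s=1$ are thus each within total variation $1/4$ of the reference law, and within $1/2$ of each other. The conditional Bayes risk in absolute error is at least $1/4$, which proves the claim. ∎

### A.4 In-context Selection

*Proof of Lemma 5.* The three MLP blocks compute, in order,
$$
u_i=\sum_j\sigma(s_i-s_j),\qquad\gamma_i=\sigma(1-u_i/\tau),\qquad
\omega_i=\sigma\Big(1-\sum_{j<i}\gamma_j\Big)-\sigma\Big(1-\sum_{j\le i}\gamma_j\Big).
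$$
A minimizer of $s$ has $\gamma_i=1$, so the nonnegative numbers $\omega_i$ sum to one. If $\omega_i>0$, then $\gamma_i>0$, and hence $s_i-\min_js_j\le u_i<\tau$. An attention head with query $v_i$, key $1$ and value $\omega_i$ writes $\omega_iv_i$ in each token. We let $p$ such heads write to the same coordinate. ∎

*Proof of Theorem 4.* Let $e_j$ be the evaluation flag of token $j$, and let $\zeta_j\in[-1,1]$ be the difference of two of its prediction coordinates. Then
$$
e_j\zeta_j^2=\sigma(\zeta_j-1+e_j)\,\zeta_j-\sigma(-\zeta_j-1+e_j)\,\zeta_j .
$$
Two heads with constant queries, and with values scaled by $N/|X|$, therefore compute $\|\zeta\|_X^2$ as a global coordinate.

Set $\tau=1/n'$. For global values $v_i$, Lemma 5 with $s_i=-v_i$ computes the maximum to within $\tau$. For an odd number of values, one extra MLP block produces $s_i=\sum_j|v_i-v_j|$. Since $s_i-\min_js_j\ge|v_i-\operatorname{med}(v)|$, Lemma 5 then computes the median to within $\tau$.

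The Transformer has the following stages. Consecutive stages may share a layer, and unused blocks have zero weights.

| Layers | Computation |
|---|---|
| 1 | All distances $\lVert a_{J,t}-a_{J,t'}\rVert_X^2$ |
| 1–5 | Their medians over $t'$, to within $\tau$ |
| 5–8 | $b_J$, from Lemma 5 with these medians as scores and values $a_{J,t}$ |
| 9 | All distances $\lVert b_{\{j\}}-b_{\{i,j\}}\rVert_X^2$ |
| 9–12 | Their maxima over $i$, to within $\tau$ |
| 12–15 | The output $f$, from Lemma 5 with these maxima as scores and values $b_{\{j\}}$ |

The number of heads and the widths are $O(K^2M^3+K^3)$. The weights are polynomially bounded in $K$, $N$ and $1/\tau\le N$.

Let $k$ attain the minimum in $r_2(\theta)$, and put $V=\max_i\operatorname{med}_t\|a_{\{i,k\},t}-\eta\|_X$. For $J\ni k$, every block that receives positive weight in $b_J$ has true median squared distance at most $4V^2+3\tau$. The argument for (10) and convexity give
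$$
\|b_J-\eta\|_X\le V':=3V+2\sqrt\tau\qquad(J\ni k).
$$
Likewise, every $j$ that receives positive weight in $f$ satisfies $\|b_{\{j\}}-b_{\{j,k\}}\|_X^2\le4V'^2+3\tau$. Hence
$$
\|f-\eta\|_X\le3V'+2\sqrt\tau=9V+8\sqrt\tau .
$$
By (11) and by (4) with $\delta=1$,
$$
\mathbb EV^2\le20\,r_2(\theta)+\frac{\log(KM+1)}{Mn'}\le20\,r_2(\theta)+\frac1{n'} .
$$
The computation is symmetric in the evaluation tokens, which are exchangeable. The risk at the query is therefore
$$
\mathbb E\|f-\eta\|_X^2\le162\,\mathbb EV^2+128\tau\le C\,r_2(\theta)+C/n' . \qquad∎
$$
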